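# Adverse Graphs with Stability Number Far Below the Convex Quadratic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1995 Luz bounded the stability number $\alpha(G)$ of a graph by the optimal value $\upsilon(G)$ of a convex quadratic program. The deletion tests of Cardoso and Luz for the equality $\alpha(G)=\upsilon(G)$ give no answer on the so-called adverse graphs, and it was conjectured that all of these attain the bound. We show that the conjecture fails by nearly the largest possible factor: for infinitely many $n$ there is a connected regular adverse graph of order $n$ with $\alpha(G)=n^{o(1)}$ and $\upsilon(G)=n^{1-o(1)}$. Among adverse graphs with least eigenvalue $-\tau$, the supremum of $\upsilon(G)/\alpha(G)$ is at most $\tau$, and it is at least $\tau-1+1/\tau$ when $\tau-1$ is a prime power. For $\tau=2$ it is exactly $3/2$, a value approached by claw-free-adverse graphs. A second question of Cardoso and Luz, on the nonconvex members of their family of programs, is also answered.

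**Keywords:** Stable sets (05C69); Graphs and eigenvalues (05C50); Programming involving graphs (90C35).

## 1. Introduction

All graphs considered are finite and simple. For a graph $G$ we write $n$ for its order, $\alpha(G)$ for its stability number, $A_G$ for its adjacency matrix and $\lambda_{min}(A_G)$ for the least eigenvalue of $A_G$. The neighborhood of a vertex $v$ is $N_G(v)$, and $N_G[v]=N_G(v)\cup\{v\}$. For a set of vertices $S$, the union of their neighborhoods is $N_G(S)$. The all ones vector, the identity matrix and the all ones matrix are $\hat e$, $I$ and $J$, and $\log$ is the binary logarithm.

For $\tau>0$, the quadratic program

$$(P_G(\tau))\qquad \upsilon_G(\tau)=\max\{2\hat e^Tx-x^T(\tfrac1\tau A_G+I)x:\ x\ge0\}$$

was studied in (Cardoso and Luz, 2001). Its value is an upper bound on $\alpha(G)$, which is exact for $\tau=1$ by the theorem of (Motzkin and Straus, 1965). If $G$ has an edge, the least $\tau$ for which the program is convex is $-\lambda_{min}(A_G)$. The corresponding value, denoted by $\upsilon(G)$, is the bound of (Luz, 1995). For regular graphs it is Hoffman's ratio bound. When $\alpha(G)=\upsilon(G)$, the graph is said to have *convex-QP stability number*.

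Cardoso and Luz test this property by deleting vertices and neighborhoods and observing whether $\upsilon$ or $\lambda_{min}$ changes. The obstacle to their method is an *adverse* graph. This is a graph $G$ without isolated vertices such that $\upsilon(G)$ and $\lambda_{min}(A_G)$ are integers and

$$\upsilon(G-N_G(S))=\upsilon(G),\qquad \lambda_{min}(A_{G-N_G(S)})=\lambda_{min}(A_G) \tag{1}$$

whenever $S$ consists of one vertex. We call an adverse graph *$r$-adverse* if (1) holds for every stable set $S$ with $|S|\le r$.

An adverse claw-free graph with least eigenvalue $-2$ is *claw-free-adverse* if every vertex is the midpoint of an induced path $P_5$ and no two distinct vertices satisfy $N_G(u)\subseteq N_G[v]$.

It was asked in (Cardoso and Luz, 2001) whether some adverse, or claw-free-adverse, graph has $\alpha(G)<\upsilon(G)$. The conjecture that no adverse graph does was made in (Cardoso and Luz, 2016). The survey (Cardoso, 2018, conjecture 4.2) reports it as open and supported by all the computational tests performed. We disprove it and measure the extent of its failure.

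- For infinitely many $n$ there is a connected regular adverse graph of order $n$ with
$$\alpha(G)\le 2^{80\sqrt{\log n}},\qquad \upsilon(G)\ge n\,2^{-8\sqrt{\log n}}$$
(theorem 3.3). Since $\upsilon(G)/\alpha(G)\le n$ always holds, the exponent in the resulting ratio $n^{1-o(1)}$ is the best possible.
- If $\tau=2$ or $\tau-1$ is a prime power, then for every $r$ and every $\varepsilon>0$ there is an $r$-adverse graph with least eigenvalue $-\tau$ and $\upsilon(G)/\alpha(G)>\tau-1+1/\tau-\varepsilon$ (corollary 4.1). For adverse graphs with this eigenvalue the ratio is at most $\tau$, and at most $3/2$ if $\tau=2$ (theorems 2.2 and 2.3).

For graphs that are not required to be adverse, a ratio $n/2^{O(\sqrt{\log n})}$ was obtained in (Feige, 1997), even for the Lovász number. We borrow from that work the idea of sampling a structure that has a very small stability ratio. The new difficulty is that (1) imposes exact equalities at every vertex, which a random sample of vertices has no reason to preserve. We therefore sample whole symplectic spreads, and then remove the resulting edge multiplicities without changing the eigenspace of the least eigenvalue.

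The structure being sampled is the orthogonality graph of the stabilizer states of quantum information theory, whose stability number was studied in (Bankston, 2022). The constant $\tau-1+1/\tau$ is familiar from fractional matchings of hypergraphs (Füredi, 1981). The persistence of matching gaps under lift-and-project relaxations was studied in (Chan and Lau, 2012).

Section 2 gives a certificate for (1) and the upper bounds. It also answers a question of Cardoso and Luz on the range $1<\tau<-\lambda_{min}(A_G)$. Section 3 contains the main construction. Section 4 deals with a prescribed least eigenvalue and with claw-free-adverse graphs, and section 5 lists some remaining problems.

## 2. Optimality Certificates and Upper Bounds on $\upsilon_G(\tau)$

By the Karush-Kuhn-Tucker conditions (Cardoso and Luz, 2001, theorem 2.1), every optimal solution $x$ of $(P_G(\tau))$ satisfies

$$x_i=\max\{0,\,1-(A_Gx)_i/\tau\}\quad\forall i\in V(G),\qquad\text{and hence}\qquad \upsilon_G(\tau)=\hat e^Tx. \tag{2}$$

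We use the Motzkin-Straus theorem in the form

$$y^T(A_G+I)y\ge(\hat e^Ty)^2/\alpha(G)\qquad\forall y\ge0. \tag{3}$$

All our examples will be verified by the following criterion.

THEOREM 2.1. *Let $\tau>0$, let $A_G+\tau I$ be positive semidefinite and let $D\subset V(G)$. Suppose that there are vectors $x\ge0$ and $z\neq0$, both vanishing on $D$, such that*

$$(A_G+\tau I)x=\tau\hat e,\qquad (A_G+\tau I)z=0.$$

*Then $\lambda_{min}(A_{G-D})=\lambda_{min}(A_G)=-\tau$ and $\upsilon(G-D)=\upsilon(G)=\hat e^Tx$.*

Proof. The vector $z$ shows that $\lambda_{min}(A_G)=-\tau$. The objective function of $(P_G(\tau))$ is concave and its gradient vanishes at $x$. So $x$ is optimal, with value $\hat e^Tx$. The same argument applies to $G-D$ and the restrictions of $x$ and $z$. ■

Cardoso and Luz showed that the condition

$$|N_G(v)\cap S|\ge\tau\quad\text{for every maximum stable set }S\text{ and every }v\notin S \tag{4}$$

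is necessary for $\upsilon_G(\tau)=\alpha(G)$, and that it is sufficient when $\tau\ge-\lambda_{min}(A_G)$. They asked whether it is also sufficient for $\tau\in\,]1,-\lambda_{min}(A_G)[$. One identity gives both the answer and the general upper bound that we need.

THEOREM 2.2. *Let $\tau>1$ and let $G$ be a graph with $\alpha(G)=a$.*

*2.2.1. $\upsilon_G(\tau)\le\tau a$.*

*2.2.2. If (4) holds, then $\upsilon_G(\tau)\le\max\{a,\tau(a-1)\}$. In particular, (4) implies $\upsilon_G(\tau)=a$ when $a\ge2$ and $\tau\le a/(a-1)$.*

*2.2.3. For every integer $a\ge3$ and every $\tau\in\,]a/(a-1),a]$, there is a graph $H$ with $\alpha(H)=a$ which satisfies (4) and has $\upsilon_H(\tau)>a$.*

Proof. Let $x$ be optimal, and let $S$ be a maximal stable set of the subgraph induced by the support of $x$. Summing (2) over $i\in S$ gives

$$|S|=\sum_{i\in S}x_i+\sum_{j\notin S}\frac{|N_G(j)\cap S|}{\tau}\,x_j .$$

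Every positive coordinate of $x$ has coefficient at least $1/\tau$. Thus $\upsilon_G(\tau)\le\tau|S|$, which proves 2.2.1. If $|S|=a$ and (4) holds, all the coefficients are at least 1, and so $\upsilon_G(\tau)\le a$. Since otherwise $|S|\le a-1$, this proves 2.2.2.

For 2.2.3, take $a-1$ disjoint copies of $K_t$ and join all their vertices to all vertices of a new stable set of size $a$. That set is the only maximum stable set of the resulting graph $H$, and (4) holds because $\tau\le a$. Giving weight $\tau/(\tau+t-1)$ to each vertex of the copies of $K_t$, we obtain

$$\upsilon_H(\tau)\ge(a-1)\frac{t\tau}{\tau+t-1},$$

which exceeds $a$ for large $t$. ■

In these examples $\tau<-\lambda_{min}(A_H)$, since (4) is sufficient otherwise. Hence the answer to the question is negative for every $\tau>1$.

For adverse graphs with least eigenvalue $-2$, the factor in 2.2.1 can be lowered.

THEOREM 2.3. *If $G$ is adverse and $\lambda_{min}(A_G)=-2$, then $\upsilon(G)\le\frac32\alpha(G)$.*

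Proof. The program splits over the components of $G$. Let $H$ be a component and put $\upsilon=\upsilon_H(2)$. By (1), for each $v\in V(H)$ there is an optimal solution $x^v$ of $(P_H(2))$ that vanishes on $N_H(v)$. By (2), $x^v_v=1$.

By (Cameron et al, 1976), $A_H+2I$ is the Gram matrix of vectors $u_v$ of one of the following two kinds.

a) All the $u_v$ lie in $\mathbb R^8$.

b) For some orthonormal vectors $e_i,f_k$, each $u_v$ has the form $e_i+e_j$, with $i\ne j$, or $e_i\pm f_k$. Vectors of the second form occur in pairs $e_i+f_k$, $e_i-f_k$, and each $f_k$ belongs to only one pair.

The objective function is $2\hat e^Tx-\frac12\|\sum_v x_vu_v\|^2$. Since the squared norm is strictly convex, all optimal solutions give the same vector $c=\sum_vx_vu_v$. Computing $c$ from $x^v$ gives $u_v^Tc=2$ for every $v$. Hence $\|c\|^2=2\upsilon$.

Suppose that $c'\ne0$ is a nonnegative combination of vectors $u_w$, $w\in W$, that span a space of dimension at most $d$ and satisfy $u_w^Tc'=2$. Put $X=\|c'\|^2/2$. By Carathéodory's theorem, $c'=\sum_{w\in W} y_wu_w$ for some $y\ge0$ with at most $d$ nonzero coordinates. Then $\hat e^Ty=X$ and $2X=y^T(A_{H[W]}+I)y+\|y\|^2$. By (3) and the Cauchy-Schwarz inequality,

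$$\frac2X\ge\frac1{\alpha(H[W])}+\frac1d. \tag{5}$$

In case a), fix $v$ and take $c'=c-u_v$, $W=V(H)\setminus N_H[v]$ and $d=7$. Here $X=\upsilon-1$, and there is nothing to prove if $X=0$. Otherwise, put $a=\alpha(H)-1\ge\alpha(H[W])$. Then (5) gives

$$\upsilon-1\le\frac{14a}{a+7}\le\frac{3a+1}2,$$

where the last inequality is $3a^2-6a+7\ge0$. This is the required bound.

In case b), if $u_v=e_i+e_j$, then computing $c$ from $x^v$ gives $e_i^Tc=e_j^Tc=1$. If the pair $e_i\pm f_k$ occurs, then $e_i^Tc=2$ and $f_k^Tc=0$. So no $e_i$ appears in vectors of both forms and, as $H$ is connected, only one form occurs.

If it is the second form, all the vectors involve the same $e_i$. Then $c=2e_i$ and $\upsilon=2\le\alpha(H)$. If it is the first, $c$ is the sum of the $e_i$ that appear, so their number is $2\upsilon$. Now (5), with $c'=c$, $W=V(H)$ and $d=2\upsilon$, gives $\upsilon\le\frac32\alpha(H)$. ■

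## 3. Adverse Graphs with a Nearly Linear Ratio

Throughout this section $k$ is a sufficiently large integer and $q=2^k$. Let $\Omega=\mathbb F_2^{2k}$, with its standard nondegenerate alternating form $[\cdot,\cdot]$.

A *Lagrangian* is a $k$-dimensional subspace on which the form vanishes. A *spread* is a set of $q+1$ Lagrangians that contain each nonzero vector exactly once. Spreads exist: identify $\Omega$ with $\mathbb F_q^2$, carrying the form $\mathrm{Tr}(ab'+a'b)$, and take the one-dimensional $\mathbb F_q$-subspaces. By Witt's theorem, the symplectic group is transitive on the sequences of $t$ linearly independent, pairwise orthogonal vectors, for each $t\le k$. In particular, it is transitive on Lagrangians.

The $k$-fold tensor products of the identity and the three Pauli matrices are Hermitian unitary matrices $P_p$ of order $q$, indexed by $p\in\Omega$. They have the following standard properties.

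- $P_0=I$, and $\mathrm{tr}(P_pP_{p'})$ is $q$ if $p=p'$ and 0 otherwise.
- If $[p,p']=0$, then $P_pP_{p'}=P_{p'}P_p=\pm P_{p+p'}$. Otherwise $P_pP_{p'}=\pm\mathrm iP_{p+p'}$.

A *valuation* of a Lagrangian $L$ is a map $\sigma:L\to\{\pm1\}$ for which $p\mapsto\sigma(p)P_p$ is a group homomorphism. Its values on a basis of $L$ are arbitrary and determine it. So there are $q$ valuations, obtained from any one of them by multiplication with the characters of $L$. Therefore

$$\sum_\sigma\sigma(p)\sigma(p')=\begin{cases}q,&p=p',\\0,&p\ne p',\end{cases}\qquad p,p'\in L. \tag{6}$$

A *signing* is a map $g:\Omega\to\{\pm1\}$ with $g(0)=1$. We say that $g$ *fits* $L$ if its restriction to $L$ is a valuation.

The proportion of Lagrangians that a signing can fit was bounded by spectral methods in (Bankston, 2022). We claim no priority for the next estimate, and prove it in the form needed here. The counting method is that of (Alon and Rödl, 2005).

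THEOREM 3.1. *For large $k$, every signing fits at most a proportion $2^{-k^2/60}$ of the Lagrangians.*

Proof. Let $g$ be a signing and put $E_p=g(p)P_p$. Let $\Gamma$ be the symmetric 0-1 matrix indexed by $\Omega$ with $\Gamma_{pp'}=1$ exactly when $E_pE_{p'}=E_{p+p'}$. Then

$$\Gamma=\tfrac14(J+S)+\tfrac12T,\qquad S_{pp'}=(-1)^{[p,p']},\qquad T_{pp'}=\tfrac1q\,\mathrm{Re}\,\mathrm{tr}(E_pE_{p'}E_{p+p'}).$$

As $S^2=q^2I$, the spectral norm of $S$ is $q$. For a real vector $a$, put $E(a)=\sum_pa_pE_p$. This matrix has Frobenius norm $\sqrt q\,\|a\|$. Since $\mathrm{tr}(E_pE_{p'}E_{p''})=0$ unless $p''=p+p'$, and the Frobenius norm is submultiplicative,

$$|a^TTb|=\tfrac1q\,\big|\mathrm{Re}\,\mathrm{tr}\big(E(a)E(b)E(\hat e)\big)\big|\le q^{3/2}\|a\|\,\|b\|.$$

Hence $\|\Gamma-J/4\|\le q^{3/2}$.

Write $\Gamma(p)=\{p':\Gamma_{pp'}=1\}$. Given a nonempty set $B\subseteq\Omega$, call $p\in B$ *heavy for $B$* if $|\Gamma(p)\cap B|>|B|/3$. Apply $\Gamma-J/4$ to the characteristic vector of $B$. The result has squared norm at most $q^3|B|$, and each heavy coordinate exceeds $|B|/12$. So the number of heavy elements is at most

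$$\min\{|B|,\,144q^3/|B|\}\le12q^{3/2}.$$

Let $t=\lfloor k/4\rfloor$. Since $3^{1/4}<2^{1/2}$, we have $12q^{3/2}\le q^23^{-t}$ for large $k$. Call a sequence $p_1,\dots,p_t$ *good* if $\Gamma_{p_ip_j}=1$ for all $i<j$. Equivalently, $p_i\in B_{i-1}$ for all $i$, where $B_0=\Omega$ and $B_i=B_{i-1}\cap\Gamma(p_i)$.

To count the good sequences, first fix the set of steps $i$ at which $p_i$ is heavy for $B_{i-1}$. Each heavy step allows at most $q^23^{-t}$ choices. A non-heavy step preceded by $j$ non-heavy steps allows at most $q^23^{-j}$ choices. So the number of good sequences is at most

$$2^t\prod_{j=0}^{t-1}q^23^{-j}=2^tq^{2t}3^{-t(t-1)/2}.$$

On the other hand, the number of sequences of $t$ independent, pairwise orthogonal vectors is

$$\prod_{j=0}^{t-1}(q^22^{-j}-2^j)\ge2^{-t}q^{2t}2^{-t(t-1)/2}.$$

Choose a uniformly random Lagrangian $L$, and then a uniformly random independent sequence of length $t$ in $L$. By Witt's theorem, this sequence is uniform among those just counted. It is good whenever $g$ fits $L$. Thus $g$ fits $L$ with probability at most

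$$4^t(2/3)^{t(t-1)/2}=2^{-(\frac1{32}\log\frac32+o(1))k^2}.$$

Finally, $\frac1{32}\log\frac32>\frac1{60}$. ■

We now select a small family of Lagrangians. Selecting whole spreads ensures that all nonzero vectors are covered equally often, and this is what will give the exact equalities (1). Put

$$R=\lfloor2^{k^2/60}/(q+1)\rfloor.$$

THEOREM 3.2. *For large $k$ there are spreads $\mathcal S_1,\dots,\mathcal S_R$ with the following properties.*

*3.2.1. For every signing $g$, there are at most $2q^3$ pairs $(i,L)$ such that $L\in\mathcal S_i$ and $g$ fits $L$.*

*3.2.2. Any two distinct nonzero orthogonal vectors lie in a common member of some $\mathcal S_i$.*

Proof. Take the images of a fixed spread under $R$ independent uniformly random symplectic maps.

By theorem 3.1, a given signing fits some member of $\mathcal S_i$ with probability at most $1/R$. The probability that this happens for at least $q^2$ indices $i$ is at most $\binom R{q^2}R^{-q^2}\le1/(q^2)!$. There are fewer than $2^{q^2}$ signings, and $q^2(q+1)\le2q^3$. So 3.2.1 fails with probability at most $2^{q^2}/(q^2)!$.

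By Witt's theorem, two given distinct nonzero orthogonal vectors lie in a common member of $\mathcal S_i$ with probability $(q-2)/(q^2/2-2)=2/(q+2)$. So 3.2.2 fails with probability at most $q^4\exp(-2R/(q+2))$. Both bounds tend to zero as $k$ grows. ■

THEOREM 3.3. *For infinitely many $n$ there is a connected regular adverse graph $G$ of order $n$ such that*

$$\alpha(G)\le2^{80\sqrt{\log n}}\qquad\text{and}\qquad\upsilon(G)\ge n\,2^{-8\sqrt{\log n}}.$$

Proof. We first build a graph with integer edge weights, and then turn it into a simple graph.

*Step 1: the weighted graph.* Fix spreads as in theorem 3.2. Let $U$ be the set of triples $u=(i_u,L_u,\sigma_u)$, where $L_u\in\mathcal S_{i_u}$ and $\sigma_u$ is a valuation of $L_u$. Then $|U|=R(q+1)q$. Define

$$W_{uv}=|\{p\in L_u\cap L_v:\ \sigma_u(p)\ne\sigma_v(p)\}|,$$

and say that $u$ and $v$ *conflict* if $W_{uv}>0$. Note that $W_{uu}=0$ and $W_{uv}<q$.

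Distinct triples with the same pair $(i,L)$ conflict. Moreover, the valuations in a conflict-free set are restrictions of a single signing. By 3.2.1,

$$\text{every conflict-free subset of }U\text{ has at most }2q^3\text{ elements.} \tag{7}$$

The graph of conflicts is connected. Indeed, each pair $(i,L)$ gives a clique, and two such cliques are joined by an edge if their Lagrangians share a nonzero vector. Given nonzero $p\in L$ and $p'\in L'$, choose $p''\notin\{0,p,p'\}$ orthogonal to both. By 3.2.2, some member of the spreads contains $p,p''$ and some member contains $p'',p'$. These link the cliques of $L$ and $L'$.

*Step 2: exact solutions.* Let $Z$ have rows indexed by $U$ and columns indexed by $\Omega\setminus\{0\}$, with $Z_{up}=\sigma_u(p)$ if $p\in L_u$ and $Z_{up}=0$ otherwise. Let $C_{up}=|Z_{up}|$. Then

$$W=\tfrac12(CC^T-ZZ^T).$$

Every nonzero vector lies in exactly one member of each spread. Together with (6), including its case $p'=0$, this gives

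$$Z^TZ=RqI,\quad C^TZ=0,\quad Z^T\hat e=0,\quad C^T\hat e=Rq\,\hat e,\quad C\hat e=(q-1)\hat e .$$

Setting $\theta=Rq/2$, we conclude that $W+\theta I$ is positive semidefinite and that

$$WZ=-\theta Z,\qquad W\hat e=(q-1)\theta\,\hat e. \tag{8}$$

For $u\in U$ put

$$\Pi_u=\frac1q\sum_{p\in L_u}\sigma_u(p)P_p .$$

This matrix is Hermitian and idempotent, and has trace 1. So $\Pi_u=\xi_u\xi_u^*$ for a unit vector $\xi_u\in\mathbb C^q$, and

$$|\xi_u^*\xi_v|^2=\mathrm{tr}(\Pi_u\Pi_v)=\frac1q\sum_{p\in L_u\cap L_v}\sigma_u(p)\sigma_v(p).$$

The product $\sigma_u\sigma_v$ is a character of $L_u\cap L_v$, and it is nontrivial when $u$ and $v$ conflict. Thus conflicting triples have orthogonal vectors $\xi_u,\xi_v$.

For a Hermitian matrix $Y$ of order $q$, define $\phi_Y\in\mathbb R^U$ by $\phi_Y(u)=\xi_u^*Y\xi_u$. Then $\phi_I=\hat e$, and for $p\neq0$ the vector $\phi_{P_p}$ is column $p$ of $Z$. These vectors are nonzero and pairwise orthogonal, and the $P_p$ form a real basis of the Hermitian matrices. So the map $Y\mapsto\phi_Y$ is injective. Checking on this basis with (8), we also obtain

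$$(W+\theta I)\phi_Y=\theta\,\mathrm{tr}(Y)\,\hat e. \tag{9}$$

Given $v\in U$, choose a unit vector $\eta$ orthogonal to $\xi_v$, and put

$$x^v=\phi_{\Pi_v},\qquad z^v=\phi_{\xi_v\eta^*+\eta\xi_v^*}.$$

Then $x^v\ge0$ and $z^v\ne0$, and both vanish at every $u$ in conflict with $v$. By (9),

$$(W+\theta I)x^v=\theta\hat e,\qquad(W+\theta I)z^v=0. \tag{10}$$

*Step 3: the simple graph.* Let $F$ be the field of order $q^2$. For each unordered conflicting pair $\{u,v\}$, choose independently a uniformly random set $F_{uv}\subseteq F$ of size $W_{uv}$. The graph $G$ has vertex set $U\times F^2$. Two vertices $(u,a,b)$ and $(v,a',b')$ are adjacent when $u$ and $v$ conflict and

$$b+b'+aa'\in F_{uv}.$$

Call $\{u\}\times F^2$ the *fibre* of $u$. Each of its vertices has exactly $q^2W_{uv}$ neighbors in the fibre of $v$. Hence $G$ has order $n=R(q+1)q^5$ and is regular of degree $(q-1)\tau$, where $\tau=q^2\theta$ is an integer.

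The matrix $A_G$ preserves the space of vectors that are constant on each fibre, and acts there as $q^2W$. We now bound it on the orthogonal complement of this space.

For $c\in F$, let $H_c$ be the symmetric 0-1 matrix of the relation $b+b'+aa'=c$ on $F^2$. Two points with different first coordinates are related to exactly one common point. Two distinct points with the same first coordinate are related to none. Therefore $H_c^2=q^2I+J-K$, where $K$ is the positive semidefinite 0-1 matrix that records equality of first coordinates. It follows that $H_c$ has norm at most $q$ on the vectors with sum zero.

The $(u,v)$ block of $A_G$ is a sum of $W_{uv}$ matrices $H_c$. If $y\neq0$ and its restriction $y_u$ to each fibre has sum zero, then

$$|y^TA_Gy|\le q\sum_{u,v}W_{uv}\|y_u\|\,\|y_v\|\le q(q-1)\theta\,\|y\|^2<\tau\|y\|^2. \tag{11}$$

Thus $A_G+\tau I$ is positive semidefinite. By step 1 and the Perron-Frobenius theorem, $(q-1)\tau$ is a simple eigenvalue of $q^2W$. By (11) it is also a simple eigenvalue of $A_G$, so $G$ is connected.

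Let $w$ be a vertex in the fibre of $v$. Extend $x^v$ and $z^v$ to vectors that are constant on fibres. They vanish on $N_G(w)$ and, by (10), satisfy the equations of theorem 2.1. Hence (1) holds for $S=\{w\}$, and $\lambda_{min}(A_G)=-\tau$. Also $(A_G+\tau I)\hat e/q=\tau\hat e$, so $\upsilon(G)=n/q$, which is an integer. Therefore $G$ is adverse for every choice of the sets $F_{uv}$.

*Step 4: the stability number.* Consider $t=q^6$ vertices in distinct fibres. By (7) and Turán's theorem, which is (3) with $y=\hat e$, at least $\frac t2(\frac t{2q^3}-1)$ pairs of these fibres conflict. The corresponding pairs of vertices are adjacent independently, each with probability at least $q^{-2}$. So the expected number of stable sets of this kind is at most

$$n^t\exp\Big(-\frac t{2q^2}\Big(\frac{q^3}2-1\Big)\Big)\le\big(n\exp(-q/5)\big)^t .$$

This is less than 1 for large $k$, because $\log n=O(k^2)$. So there is a choice of the sets $F_{uv}$ for which every stable set meets fewer than $q^6$ fibres. For this choice, $\alpha(G)\le q^{10}$.

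Finally, $n\ge2^{k^2/60}$ gives $q\le2^{8\sqrt{\log n}}$, and both inequalities of the theorem follow. ■

The Lovász number $\vartheta$ does not improve on $\upsilon$ for these graphs. Consider the matrix whose entries between the fibres of $u$ and $v$ equal $\mathrm{tr}(\Pi_u\Pi_v)/n$. It is positive semidefinite, has trace 1, vanishes on the edges and has entry sum $\upsilon(G)$. Hence $\vartheta(G)\ge\upsilon(G)$, and the reverse inequality holds for regular graphs (Lovász, 1979).

## 4. Adverse Graphs with a Prescribed Least Eigenvalue

A hypergraph is *linear* if any two of its edges share at most one point. Let $M$ be the point-edge incidence matrix of a linear hypergraph whose edges all have $\tau\ge2$ points. Let $G$ be its intersection graph, so that the stable sets of $G$ are the matchings of the hypergraph. Then

$$A_G+\tau I=M^TM.$$

A *fractional perfect matching* is a vector $x\ge0$ with $Mx=\hat e$. It satisfies $(A_G+\tau I)x=\tau\hat e$, and $\hat e^Tx$ is the number of points divided by $\tau$. If it has weight 1 on a matching $S$, it vanishes on $N_G(S)$. By theorem 2.1, the equalities (1) hold for $S$ as soon as two different fractional perfect matchings have weight 1 on $S$. Their difference serves as $z$.

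A Steiner system $S(2,s,N)$ is a family of $s$-subsets, called blocks, of an $N$-set, such that every pair of elements lies in exactly one block.

THEOREM 4.1. *Let $\tau,s\ge2$ be integers for which a Steiner system $S(2,s,\tau(s-1)+1)$ exists. For every integer $r\ge1$ and every $\varepsilon>0$, there is a connected $r$-adverse graph $G$ with $\lambda_{min}(A_G)=-\tau$ and*

$$\frac{\upsilon(G)}{\alpha(G)}>\tau-\frac{\tau-1}s-\varepsilon .$$

Proof. Call the dual of the given system a *cell*. It has $N=\tau(s-1)+1$ edges of size $\tau$, on $b=N\tau/s$ points. Each point lies in $s$ edges, and any two edges share exactly one point. We attach many cells to a much smaller hub. Put $\kappa=\tau r(b+1)$.

*The hub.* By (Wilson, 1975), a system $S(2,\tau,h)$ exists for all sufficiently large $h$ such that $\tau-1$ divides $h-1$ and $\tau(\tau-1)$ divides $h(h-1)$. Fix one, on a set $Y$, with $h>\tau$ and $h\equiv\tau\pmod{\tau(\tau-1)}$. Each point lies in $\rho=(h-1)/(\tau-1)\ge2$ blocks, and exactly $\rho-1$ of them avoid any other given point.

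The hub has point set $Y^d$, where $d$ is large and $d-\kappa^2$ is a multiple of $\tau$. A *line in direction $i$* is obtained by fixing all coordinates except the $i$-th. Place a copy of the system on every line. This gives a linear hypergraph.

*The links.* Fix a block $B$. For each direction $i>\kappa^2$, the $h^{d-1}$ copies of $B$ in that direction are pairwise disjoint. For each such direction add

$$m_0=\left\lfloor\frac{h^{d-1}}{b(\kappa+1)}\right\rfloor$$

new disjoint cells. To each point of these cells allot $\kappa+1$ of those copies of $B$, using no copy twice. In every allotted copy, replace one of the hub points by the cell point. Call the resulting edge a *link*.

Links at the same cell point have disjoint hub parts, and every link contains just one cell point. So the hypergraph remains linear. It is connected, because the system on $Y$ remains connected without the block $B$.

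There are $m=(d-\kappa^2)m_0$ cells, and $m/h^d\to\infty$ as $d\to\infty$. The number of points is $mb+h^d$, a multiple of $\tau$. Let $G$ be the intersection graph.

*The equalities (1).* Let $S$ be a matching with at most $r$ edges. It meets at most $r$ cells. Extend it greedily by links to a matching $S'$ that covers all the points of these cells. This is possible: at every stage there are at most $r(b+1)$ edges, covering at most $\kappa$ hub points, so one of the $\kappa+1$ links at an uncovered cell point is available.

Let $D$ be the set of hub points covered by $S'$, so that $|D|\le\kappa$. Two distinct points lie on at most one common line. Hence, among the first $\kappa^2$ directions, there are at least $\kappa^2-\binom\kappa2\ge2$ in which no line contains two points of $D$. Choose such a direction and assign the following weights.

- The edges of $S'$ get weight 1.
- The edges of the cells not met by $S$ get weight $1/s$.
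- On a line of the chosen direction that misses $D$, every block gets weight $1/\rho$.
- On a line of the chosen direction that meets $D$, every block avoiding $D$ gets weight $1/(\rho-1)$.

All other edges get weight 0. This is a fractional perfect matching with weight 1 on $S$, and a second direction gives a different one. So $G$ is $r$-adverse, with $\lambda_{min}(A_G)=-\tau$ and $\upsilon(G)=(mb+h^d)/\tau$.

*The ratio.* A matching has at most one edge inside each cell, and each of its other edges contains a hub point. Therefore $\alpha(G)\le m+h^d$ and

$$\frac{\upsilon(G)}{\alpha(G)}\ge\frac{mb}{\tau(m+h^d)}.$$

As $d\to\infty$, the right-hand side tends to $b/\tau=\tau-(\tau-1)/s$. ■

COROLLARY 4.1. *For integers $\tau\ge2$ and $r\ge1$, let $\gamma_r(\tau)$ be the supremum of $\upsilon(G)/\alpha(G)$ over the $r$-adverse graphs with least eigenvalue $-\tau$. Then*

*4.1.1. $(\tau+1)/2\le\gamma_r(\tau)\le\tau$;*

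*4.1.2. $\gamma_r(\tau)\ge\tau-1+1/\tau$ if $\tau-1$ is a prime power;*

*4.1.3. $\gamma_r(2)=3/2$.*

Proof. For the lower bounds, apply theorem 4.1 to the edges of $K_{\tau+1}$, with $s=2$, and to a projective plane of order $\tau-1$, with $s=\tau$. The upper bounds are theorems 2.2 and 2.3. ■

COROLLARY 4.2. *The supremum of $\upsilon(G)/\alpha(G)$ over connected claw-free-adverse graphs is $3/2$. Furthermore, there is such a graph of order 45 with $\alpha(G)=7$ and $\upsilon(G)=8$.*

Proof. We first show that an adverse line graph $G=L(H)$ with least eigenvalue $-2$ is claw-free-adverse if $H$ has minimum degree at least 5. Line graphs are claw-free. Each edge of $H$ extends greedily to a path with five edges of which it is the middle one, and this path gives an induced $P_5$ in $G$. Given distinct edges $e,f$ of $H$, choose an endpoint $a$ of $e$ outside $f$ and a neighbor $a'$ of $a$ outside $e\cup f$. Then $aa'\in N_G(e)\setminus N_G[f]$.

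For $\tau=s=2$, the hypergraph of theorem 4.1 is a graph with minimum degree at least 5. Together with theorem 2.3, this proves the first statement.

For the second, let $H$ consist of three copies of $K_6$ sharing one vertex. It has 16 vertices, 45 edges and minimum degree 5. Deleting the common vertex leaves three odd components, so $H$ has no perfect matching. It has a matching of size 7, and therefore $\alpha(L(H))=7$.

Given an edge $e$, take a perfect matching of its $K_6$ that contains $e$. Add weight $1/2$ on a Hamiltonian cycle of each of the two remaining copies of $K_5$. Different cycles give different fractional perfect matchings with weight 1 on $e$. Hence $L(H)$ is adverse, with least eigenvalue $-2$ and $\upsilon(L(H))=8$. ■

## 5. Conclusions and Open Problems

An adverse graph need not have convex-QP stability number, even approximately. The ratio $\upsilon(G)/\alpha(G)$ can be $n^{1-o(1)}$ on connected regular adverse graphs. When the least eigenvalue is $-\tau$ and $\tau-1$ is a prime power, the ratio can exceed $\tau-1$, whereas $\tau$ bounds it for all graphs with that eigenvalue. The latter examples persist if the deletion tests are extended to stable sets of any fixed size. For claw-free-adverse graphs, on which the algorithm of Cardoso and Luz stops without an answer, the best possible guarantee is $\alpha(G)\ge\frac23\upsilon(G)$.

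These results concern the deletion tests, and we have not addressed the computational complexity of the recognition problem. The following questions remain open.

- The value of $\gamma_r(\tau)$ is not determined for $\tau\ge3$. Is it $\tau-1+1/\tau$ whenever a projective plane of order $\tau-1$ exists?
- Theorem 3.3 establishes (1) only for single vertices. Can 2-adverse graphs have ratio $n^{1-o(1)}$?
- Can adverse graphs have ratio $n/(\log n)^{O(1)}$?
- Is $\upsilon(G)$ bounded by a function of $\alpha(G)$ alone on adverse graphs?
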